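# A Formula for the LSH Distortion of Regular Set Similarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LSH distortion of a similarity is the smallest factor within which the collision probabilities of a random hash function can approximate it. We give one explicit formula that determines the distortion of every *regular* set similarity, up to a factor polylogarithmic in the largest set size. Regular means that the similarity depends only on the two set sizes and the intersection size, changes at most polynomially when these are rescaled, is positive on intersecting pairs, and has no superpolynomially small nonzero values. Within this factor, the best hash is always built from random tuples of constant length. For example, the 3/2 power of the Jaccard similarity on $n$ elements has distortion $n^{1/4}$, up to polylogarithmic factors. We also characterize bounded distortion, without assuming regularity, among monotone functions of precision and recall that are positive on some non-nested pair. Such a similarity has bounded distortion if and only if it is within a constant factor of an integer power of the Jaccard similarity.

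**Key words.** locality sensitive hashing, distortion, set similarity, global hypercontractivity

## 1. Introduction.

A locality sensitive hashing (LSH) scheme for a similarity $S$ is a random function $h$ with $\Pr[h(X)=h(Y)]=S(X,Y)$. Many similarities have no such scheme. Chierichetti, Kumar, Panconesi, and Terolli [9] therefore defined the *distortion* of $S$ as the least $\delta$ for which some random $h$ satisfies

$$S(X,Y)/\delta\le \Pr[h(X)=h(Y)]\le S(X,Y)\qquad\text{for all }X,Y.$$

They determined it for several set similarities, using two lower bound tools, the center method and the $k$-sets method. They closed by asking about the many other similarities in the encyclopedia [12].

Both tools exploit pairs of similarity zero, and this limits their reach. Let $J$ be the Jaccard similarity. Then $J^{3/2}\le J$, the two have the same zeros, and $J$ has an LSH. So neither tool shows any distortion for $J^{3/2}$, although its distortion turns out to be polynomial. In this paper we determine all the obstructions to hashing, up to polylogarithmic factors, for a large class of set similarities.

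**Regular similarities.** Fix $2\le m\le n$, and let $\mathcal U$ consist of the nonempty subsets of $[n]$ with at most $m$ elements. The case $m=n$ is the setting of [9]. A *triple* is an integer vector $\tau=(k,l,j)$ with $1\le k,l\le m$ and $0\le j\le\min(k,l)$. A *profile* is a function $\sigma$ from triples to $[0,1]$ that is symmetric in $k$ and $l$. It may depend on $n$, and it defines the similarity

$$S(X,Y)=\sigma(|X|,|Y|,|X\cap Y|)\quad (X\ne Y),\qquad S(X,X)=1 .$$

Two triples are *$r$-close* if each coordinate of either is at most $r$ times the same coordinate of the other. For an integer $K\ge1$, the profile is *$K$-regular* if

- (R1) $\sigma(\tau)\le(2r)^K\sigma(\tau')$ whenever $\tau$ and $\tau'$ are $r$-close, for every $r\ge 1$;
- (R2) $\sigma(\tau)\ge m^{-K}$ whenever $j\ge1$ or $\sigma(\tau)>0$.

A regular profile may vanish at $j=0$, and it need not be monotone. The Jaccard, Sørensen–Dice, Anderberg, Simpson, Braun–Blanquet, and cosine similarities of sets are regular, as are their products and positive powers.

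**The formula.** Put $F=F(k,l,j)=jn/(kl)$, with the convention $0^0=1$. For an integer $s\ge0$, let $w_s(k,l)$ be the largest $w$ such that $wF(k,l,j)^s\le\sigma(k,l,j)$ for all $0\le j\le\min(k,l)$. For integers $0\le s\le K$ and $a,b\in[s,K]$, define

$$\theta_{s,a,b}(k,l)=\min\Big\{w_s(k,l),\ \sqrt{w_a(k,k)\,w_b(l,l)},\ (k/n)^a,\ (l/n)^b\Big\},$$

$$\hat\sigma(k,l,j)=\max_{s,a,b}\ \theta_{s,a,b}(k,l)\,F^s,\qquad\quad \Delta=\max_{\tau:\ \sigma(\tau)>0}\ \frac{\sigma(\tau)}{\hat\sigma(\tau)} .$$

THEOREM 1.1. *For every $K$ there is a constant $C$ such that every similarity $S$ with a $K$-regular profile satisfies*

$$\frac{\Delta}{(2\log m)^{C}}\ \le\ \mathsf{distortion}(S)\ \le\ C\,\Delta\log m .$$

The term indexed by $(s,a,b)$ describes a bucket that requires $a$ given elements of a $k$-set and $b$ given elements of an $l$-set, with $s$ elements common to the two requirements. The first entry of the minimum keeps the collision probability below $\sigma$. The second is a Cauchy–Schwarz constraint, which arises because sets of equal size also meet in the bucket. The last two say that each set has only one hash value. The theorem shows that these are the only obstructions, up to the stated factor.

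The quantity $\Delta$ can be evaluated with $O_K(m^3)$ operations, even though the universe may have $2^m-1$ points or more. Table 1 lists some consequences.

TABLE 1. *Distortions, up to factors polylogarithmic in $m$. Here $d=n-k-l+j$. The orders for cosine and Simpson were known [9].*

| Name | $\sigma(k,l,j)$ | Distortion |
|---|---|---|
| $J^\alpha$, $0<\alpha<1$ | $(j/(k+l-j))^\alpha$ | $m^{1-\alpha}$ |
| $J^\alpha$, $\alpha>1$ with fractional part $\beta$ | $(j/(k+l-j))^\alpha$ | $m^{\beta(1-\beta)}$ |
| Cosine | $j/\sqrt{kl}$ | $m^{1/2}$ |
| Sorgenfrei | $j^2/(kl)$ | $m^{1/2}$ |
| Cubed cosine | $(j/\sqrt{kl})^3$ | $m^{3/5}$ |
| Simpson; Kulczynski | $j/\min(k,l)$; $(j/k+j/l)/2$ | $m$ |
| Baroni-Urbani–Buser, $m\le n/3$ | $(\sqrt{jd}+j)/(\sqrt{jd}+k+l-j)$ | $\min(m,\sqrt n)$ |

**Bounded distortion.** Theorem 1.1 cannot distinguish constant from logarithmic distortion. Our second result does so for functions of precision and recall. Let $M:[0,1]^2\to[0,1]$ be symmetric and nondecreasing in each argument, with $M(1,1)=1$ and $M(t,t)>0$ for some $t<1$. On nonempty subsets of $[n]$, put

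$$S_M(X,Y)=M\big(|X\cap Y|/|X|,\ |X\cap Y|/|Y|\big).$$

THEOREM 1.2. *The distortion of $S_M$ is bounded as $n\to\infty$ if and only if there are an integer $i\ge0$ and a constant $C$ such that $J^i/C\le S_M\le CJ^i$ for all $n$.*

So in this class, whenever any hash achieves constant distortion, so does a concatenation of MinHash values, used with a suitable constant probability. If $M$ also has a subtraction-free closed form, the distortion is either bounded or polynomial (Corollary 7.1).

## 2. Related work.

Charikar [5] showed that $1-S$ must embed isometrically in $\ell_1$ if $S$ has an LSH. MinHash [4] is an LSH for $J$. Chierichetti and Kumar [7] characterized the transformations that preserve the existence of an LSH, and Chierichetti, Kumar, and Mahdian [8] studied the complexity of deciding whether one exists. Berman and Blaschko [3] related LSH for set similarities to supermodularity.

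The closest work is [9]. It gives sharp constants for particular similarities, such as 2 for Braun–Blanquet, which Theorem 1.1 does not recover. Distortion has since been studied for permutations by Chierichetti, Giacchini, Kumar, and Tani [6], and by Yang [21], whose lower bound also uses a polynomial approximation on a product space. We know of no earlier result that determines the distortion throughout a class of set similarities defined only by growth conditions.

Near-neighbor search asks a different question, about collision probabilities at two thresholds. O'Donnell, Wu, and Zhou [19] used Fourier expansions to prove lower bounds in that setting. Filters made of random tuples appear in the algorithms of Christiani and Pagh [11] and of Ahle and Knudsen [1]. The conversion of filters into hashes used below is standard [10].

We borrow three further ideas.

- The greedy decomposition in section 4.2 is a spread approximation in the sense of Kupavskii and Zakharov [17]. Related decompositions appear in [2, 14].
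- Lemma 4.2 is a weak form of the inequalities for global functions of Keevash, Lifshitz, Long, and Minzer [15] and of Keller, Lifshitz, and Marcus [16]. We include a short proof along their lines.
- In section 6, the power series step follows the pattern of Schoenberg's theorem [20]. The use of a zero of high order is close in spirit to Friedgut's treatment of $t$-intersecting families [13].

## 3. Preliminaries.

Logarithms are to base 2. We write $x\asymp y$ for equality up to constant factors, and $x\lesssim y$ if $x\le(2\log m)^Cy$ with $C$ depending only on $K$.

A hash function partitions its domain into *cells*. For a random hash and a family $c$ of sets, let $\pi_c$ be the probability that $c$ is a cell. The collision probability is

$$S'(X,Y)=\sum_c\pi_c1_c(X)1_c(Y),\qquad\text{where}\quad \sum_c\pi_c1_c(X)\le1\ \text{ for all }X\subseteq[n].$$

Sets outside the domain lie in no cell. Using the identity map with some probability scales all collision probabilities of distinct sets by any desired factor in $[0,1]$ [9, Lemma 3.3].

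Let $\mu_p$ be the law of a set that contains each element independently with probability $p$. Write $\mu_p(\mathcal F\mid A)=\Pr[X\in\mathcal F\mid A\subseteq X]$. Let $\nu_{p,q,z}$ be the law of a pair $(X,Y)$ in which each element, independently, lies in $X$ with probability $p$, in $Y$ with probability $q$, and in both with probability $z$.

We identify sets with their indicator vectors. We write $\hat f(T)$ for the Fourier coefficients of $f$ under the relevant biased measure, and $f^{=d}$ for its part of degree $d$. Then

$$\mathbb E_{\nu_{p,q,z}}f(X)g(Y)=\sum_T\rho^{|T|}\hat f(T)\hat g(T),\qquad \rho=\frac{z-pq}{\sqrt{p(1-p)q(1-q)}} .\tag{3.1}$$

We also use Bonami's inequality: a polynomial $g$ of degree at most $d$ in independent uniform signs satisfies $\|g\|_t\le t^{d/2}\|g\|_2$ for $t\ge2$. See [18] for both facts.

LEMMA 3.1. *Let $\sigma$ be $K$-regular.*

(a) *$\hat\sigma\le\sigma$ and $w_a(k,k)\le(k/n)^a$.*

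(b) *Between $r$-close triples, each of $w_s$ (for $s\le K$), $\theta_{s,a,b}$, and $\hat\sigma$ changes by a factor of at most $(2r)^{7K}$.*

(c) *With $j_0=\min(k,l)$, we have $w_K(k,l)\ge2^{-K}\sigma(k,l,j_0)/F(k,l,j_0)^K$. In particular, $w_K(k,k)\ge2^{-K}(k/n)^K\sigma(k,k,k)$.*

(d) *$1\le\Delta\le m^{K+2}$.*

*Proof.* Part (a) follows from the definitions, taking $j=k$ for the second claim.

For (b), let $k',l'$ be within a factor $r$ of $k,l$. Any triple $(k',l',j)$ is $r$-close to $(k,l,\min(j,k,l))$, and $F$ changes by a factor of at most $r^3$ between close triples. Hence $w_s(k,l)\le(2r)^{4K}w_s(k',l')$, and the other claims follow.

Part (c) holds because $\sigma(k,l,j)\ge(j/2j_0)^K\sigma(k,l,j_0)$ for $j\ge1$.

For (d), if $j\ge1$ then $\theta_{1,1,1}\ge m^{-K}/n$ and $F\ge n/m^2$. If $\sigma$ is positive at some triple with $j=0$, then (R1) and (R2) give $\sigma\ge m^{-K}$ everywhere, so $\theta_{0,0,0}\ge m^{-K}$. Thus $\hat\sigma\ge m^{-K-2}$ wherever $\sigma>0$. □

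## 4. The core method.

Our lower bound tool applies to every hash. It says that, on sparse random sets with small overlap, each cell behaves like a weighted collection of rules "contain the set $A$". We call these sets *cores*.

THEOREM 4.1. *Let $L\ge4$ be even and let $R=100L^4$. For every random hash, every $0<p\le1/R$, and every cell $c$, there are weights $u^p_c(A)\ge0$ on the sets $A\subseteq[n]$ with $|A|\le L$ such that the following hold.*

(i) $\sum_c\pi_c\sum_Au_c^p(A)\le1$.

(ii) *$\sum_{A\supseteq I}u^p_c(A)\le p^{|I|}$ for all $c$ and $I$.*

(iii) *For $0<p,q\le1/R$ and $0\le z\le\min(p,q)/R$, put*

$$\gamma_s(p,q)=\sum_c\pi_c\sum_{|A\cap B|=s}u_c^p(A)\,u_c^q(B),\qquad \Gamma=\sum_{s\ge0}\gamma_s(p,q)\Big(\frac z{pq}\Big)^s .$$

*Then $\ \Gamma/2\le\mathbb E_{\nu_{p,q,z}}S'(X,Y)\le2\Gamma+3\cdot2^{-L/6}$.*

The coefficients $\gamma_s$ are nonnegative, and the lower bound in (iii) has no additive error. So an upper bound on the collision probability at one overlap bounds each coefficient separately, and these bounds then apply at the other overlaps. The same weights serve for the pairs $(p,p)$, $(p,q)$, and $(q,q)$, which links sets of different sizes.

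### 4.1. Global functions.

Fix $p\le1/2$. Call $f:\{0,1\}^W\to[0,1]$ *$\alpha$-global* if, for every $Z\subseteq W$, every restriction of $f$ that fixes the coordinates in $Z$ has $\mu_p$-mean at most $4^{|Z|}\alpha$.

LEMMA 4.2. *Let $f$ be $\alpha$-global and let $d\ge0$.*

(a) $\|f^{=d}\|_2^2\le128^d\alpha^{1/3}\,\mathbb Ef$.

(b) *If $L\ge4$ is even and $\alpha\ge2^{-L}$, then $\|f^{=d}\|_2\le(2L^2)^d\alpha$.*

*Proof.* Both claims are immediate for $d=0$. Let $d\ge1$, and write $g=f^{=d}$ as a homogeneous multilinear polynomial in the variables $\xi_i=x_i-p$. Let $\kappa=p(1-p)$, let $t\ge4$ be even, and let the $\varepsilon_i$ be independent uniform signs. Since $|\mathbb E\xi_i^r|\le\kappa$ for $r\ge2$, all reals $a,b$ satisfy

$$\mathbb E(a+b\xi_i/t)^t\le a^t+\kappa\sum_{r=2}^t\frac{|a|^{t-r}|b|^r}{r!}\le a^t+\kappa a^{t-2}b^2+\kappa b^t\le\mathbb E(a+b\sqrt\kappa\,\varepsilon_i)^t+\kappa b^t .$$

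Apply this to one variable at a time, and then use Bonami's inequality. With $\partial_Z$ denoting the mixed partial derivative, we get

$$t^{-dt}\,\mathbb Eg^t\le\sum_Z\kappa^{|Z|}\,\mathbb E\big[(\partial_Zg)(\sqrt\kappa\,\varepsilon)^t\big]\le t^{dt/2}\sum_Z\kappa^{|Z|}\|\partial_Zg\|_2^t .$$

We have $\sum_Z\kappa^{|Z|}\|\partial_Zg\|_2^2=2^d\|g\|_2^2$. Put $H=\max_Z\|\partial_Zg\|_2$, where $Z=\varnothing$ is allowed. Hölder's inequality now gives

$$\|g\|_2^2=\langle f,g\rangle\le(\mathbb Ef)^{1-1/t}\|g\|_t\le(\mathbb Ef)^{1-1/t}\,t^{2d}\,\|g\|_2^{2/t}H^{1-2/t}.\tag{4.1}$$

For $|Z|\le d$ we have $\partial_Zg=(\partial_Zf)^{=d-|Z|}$. Also, $\partial_Zf$ is a signed sum of $2^{|Z|}$ restrictions of $f$, each of which is $4^{|Z|}\alpha$-global. Hence $H\le4^d\sqrt\alpha$, and (4.1) with $t=4$ proves (a).

For (b), use induction on $d$. For $Z\ne\varnothing$ it gives

$$\|\partial_Zg\|_2\le8^{|Z|}(2L^2)^{d-|Z|}\alpha\le(2L^2)^d\alpha .$$

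If (b) failed, we would therefore have $H=\|g\|_2$. Then (4.1) with $t=L$ would give $\|g\|_2\le\alpha^{1-1/L}L^{2d}\le2L^{2d}\alpha$, a contradiction. □

### 4.2. Proof of Theorem 4.1.

*The decomposition.* Fix $c$ and $p$, and start with $\mathcal F=c$. Choose $A$ maximizing $2^{-|A|}\mu_p(\mathcal F\mid A)$. If the maximum is at least $2^{-L}$, remove the *piece* $\mathcal P=\{X\in\mathcal F:A\subseteq X\}$, set $u_c^p(A)=\mu_p(\mathcal P)$, and repeat. Otherwise stop, and call the remaining family $\mathcal R_c$.

No core is chosen twice, and sets that are never chosen get weight zero. Each piece satisfies

$$|A|\le L,\qquad\mu_p(\mathcal P\mid A)\ge2^{-L},\qquad\mu_p(\mathcal P\mid A\cup Z)\le2^{|Z|}\mu_p(\mathcal P\mid A)\quad\text{for all }Z.\tag{4.2}$$

Conditioning on the absence of $r$ further elements increases a probability by a factor of at most $(1-p)^{-r}\le 2^r$. Hence $1_{\mathcal R_c}$ is $2^{-L}$-global. The pieces are disjoint subfamilies of $c$, which gives (i) and (ii).

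For (iii), note that $|z-pq|\le\sqrt{pq}/R$. So $|\rho|\le2/R$ in (3.1).

*Two pieces.* Let $\mathcal P$ be a piece for $p$ with core $A$, and let $\mathcal Q$ be a piece of the same cell for $q$ with core $B$. Put $\alpha=\mu_p(\mathcal P\mid A)$ and $\beta=\mu_q(\mathcal Q\mid B)$.

Condition on $A\subseteq X$ and $B\subseteq Y$. Each element of $B\setminus A$ then lies in $X$ with probability $z/q\le1/R$, and each element of $A\setminus B$ lies in $Y$ with probability $z/p\le1/R$. These choices are independent of each other and of the coordinates in $W=[n]\setminus(A\cup B)$. Averaging $1_{\mathcal P}$ and $1_{\mathcal Q}$ over them gives functions $f$ and $g$ on $\{0,1\}^W$. The conditional probability that $X\in\mathcal P$ and $Y\in\mathcal Q$ is $\mathbb E[f(X\cap W)\,g(Y\cap W)]$.

By (4.2), a restriction of $f$ on a set $Z\subseteq W$ has mean at most

$$4^{|Z|}\alpha\,(1-p)^{-L}(1+z/q)^L\le4^{|Z|}\cdot1.1\alpha .$$

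So $f$ is $1.1\alpha$-global. Keeping only the outcome in which $X$ misses $B\setminus A$, and using (4.2) with a union bound, gives

$$\mathbb Ef\ge(1-z/q)^L(1-2pL)\,\alpha\ge0.9\alpha .$$

The same bounds hold for $g$ and $\beta$. By (3.1), the Cauchy–Schwarz inequality, and Lemma 4.2(b),

$$\big|\mathbb E[fg]-\mathbb Ef\,\mathbb Eg\big|\le1.21\,\alpha\beta\sum_{d\ge1}(8L^4/R)^d\le0.11\,\alpha\beta .$$

Thus $\mathbb E[fg]\in[\alpha\beta/2,\,2\alpha\beta]$. The conditioning event has probability $p^{|A|}q^{|B|}(z/pq)^{|A\cap B|}$. Therefore $\Pr[X\in\mathcal P,\,Y\in\mathcal Q]$ is within a factor 2 of $u_c^p(A)u_c^q(B)(z/pq)^{|A\cap B|}$. Summing over cells and pairs of pieces gives a contribution between $\Gamma/2$ and $2\Gamma$.

*The remainders.* By (3.1), two applications of the Cauchy–Schwarz inequality, and Lemma 4.2(a),

$$\sum_c\pi_c\Pr[X\in\mathcal R_c,\,Y\in c]\le\Big(\sum_c\pi_c\sum_d\rho^{2d}\|1_{\mathcal R_c}^{=d}\|_2^2\Big)^{1/2}\Big(\sum_c\pi_c\mu_q(c)\Big)^{1/2}\le\sqrt2\cdot2^{-L/6}.$$

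The same bound holds with the roles of $X$ and $Y$ exchanged. These contributions are nonnegative, so (iii) follows. □

## 5. The distortion of regular similarities.

We now prove Theorem 1.1. Constants in this section depend only on $K$.

### 5.1. The upper bound.

For each power of two $k\le m$, let *class $k$* consist of the sets in $\mathcal U$ with size in $[k,2k)$. We first build a hash for two classes $k<l$ and one index $(s,a,b)$. Write $p=k/n$, $q=l/n$, and $\theta=\theta_{s,a,b}(k,l)$. If $\theta=0$ we use the identity map, so assume $\theta>0$.

Choose $u\in[\theta,p^a]$ and $v\in[\theta,q^b]$ with

$$\theta u/v\le w_a(k,k),\qquad\theta v/u\le w_b(l,l).\tag{5.1}$$

To see that this is possible, note that $u/v$ can take any value in $[\theta/q^b,\ p^a/\theta]$, while (5.1) asks for a value in $[\theta/w_b(l,l),\ w_a(k,k)/\theta]$. By Lemma 3.1(a) and the inequality $\theta^2\le w_a(k,k)w_b(l,l)$, both left endpoints are at most both right endpoints.

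A *filter* consists of independent uniform tuples $I\in[n]^s$, $I_1\in[n]^{a-s}$, and $I_2\in[n]^{b-s}$, together with an independent coin for each set.

- A set in class $k$ passes if it contains all entries of $I$ and $I_1$ and its coin, of bias $u/p^a$, shows heads.
- A set in class $l$ passes if it contains all entries of $I$ and $I_2$ and its coin, of bias $v/q^b$, shows heads.

Draw a Poisson number of independent filters, with mean $\Lambda=\theta/(uv)$. Hash each set to the index of the first filter that it passes, or to itself if there is none.

For $X\ne Y$, let $P$ be the probability that both pass a given filter, and let $Q$ be the probability that at least one does. Since $\Lambda u\le1$ and $\Lambda v\le1$, we have $\Lambda Q\le2^{K+1}$. The collision probability is therefore $(P/Q)(1-e^{-\Lambda Q})\asymp\Lambda P$.

Let $j=|X\cap Y|$. If $X$ is in class $k$ and $Y$ is in class $l$, then

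$$\Lambda P=\theta\Big(\frac{jn}{kl}\Big)^s\Big(\frac{|X|}k\Big)^{a-s}\Big(\frac{|Y|}l\Big)^{b-s}\asymp\theta_{s,a,b}(|X|,|Y|)\,F(|X|,|Y|,j)^s$$

by Lemma 3.1(b). In particular, $\Lambda P=O(S(X,Y))$. If both sets are in class $k$, then (5.1) and Lemma 3.1(b) give

$$\Lambda P=(\theta u/v)(jn/k^2)^a\le w_a(k,k)(jn/k^2)^a=O(S(X,Y)).$$

Class $l$ is symmetric.

For a single class $k=l$, use the same construction with index $(s,s,s)$ and $u=v=\theta_{s,s,s}(k,k)=w_s(k,k)$. The collision probability is then $\asymp w_s(|X|,|Y|)F^s$. This is $O(S(X,Y))$, and it dominates every term with that value of $s$, up to a constant.

Finally, number the $N=\lfloor\log m\rfloor+1$ classes by residues modulo $N$. Choose a uniform residue $r$ and a uniform index $(s,a,b)$. Pair class number $i$ with class number $r-i$, and run the constructions above on all the pairs, using disjoint hash values. On distinct sets the resulting collision probability is $O(\sigma)$ and $\Omega(\hat\sigma/N)$. Scaling it down by a constant gives distortion $O(\Delta\log m)$. □

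### 5.2. The lower bound.

Let a hash satisfy $S/\delta\le S'\le S$. We must show that $\Delta\lesssim\delta$, so we may assume $\delta\le\Delta\le m^{K+2}$. Apply Theorem 4.1 with $L=60K\lceil\log m\rceil$, so that $L,R\lesssim1$. If $m<R^4$, then $\Delta\lesssim1$ by Lemma 3.1(d). So assume $m\ge R^4$.

*Step 1: passing to random sets.* Call a triple *safe* if $k$ and $l$ are multiples of $R^2$ in $[R^3,m/R]$, and either $j=0$ or $R\le j\le\min(k,l)/R$. For a safe triple $\tau$, draw $(X,Y)$ from $\nu_{p,q,z}$ with $(p,q,z)=(k,l,j)/n$. Note that $z/(pq)=F$. Write $\gamma_s(k,l)$ and $\Gamma(\tau)$ for the quantities in Theorem 4.1.

By the Chernoff bound, the sizes $(|X|,|Y|,|X\cap Y|)$ are 2-close to $\tau$ except with probability $6e^{-R/8}\le m^{-K}/2$. When they are, $X$ and $Y$ are distinct members of $\mathcal U$. If $\sigma(\tau)>0$, then (R1) and (R2) give

$$\frac{\sigma(\tau)}{2\cdot4^K\delta}\le\mathbb ES'(X,Y)\le(4^K+1)\,\sigma(\tau).$$

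If $\sigma(\tau)=0$, then $j=0$ and $S$ vanishes on all disjoint pairs, so $\mathbb ES'=0$.

When $\sigma(\tau)>0$, the left side above is at least $m^{-4K-3}$, which is at least twice $3\cdot2^{-L/6}$. Theorem 4.1 therefore gives, for all safe $\tau$,

$$\sigma(\tau)/\delta\ \lesssim\ \Gamma(\tau)=\sum_s\gamma_s(k,l)F^s\ \lesssim\ \sigma(\tau).\tag{5.2}$$

Every triple is $2R^3$-close to a safe triple with $j\le\min(k,l)/R^2$: move $k$ and $l$, and then $j$ if it is nonzero, to the nearest allowed values. By (R1), Lemma 3.1(b), and (5.2), it suffices to prove

$$\Gamma(\tau)\lesssim\hat\sigma(\tau)\qquad\text{for safe }\tau\text{ with }j\le\min(k,l)/R^2 .\tag{5.3}$$

Fix such a triple.

*Step 2: bounds on the coefficients.* Every triple $(k,l,j')$ is $R$-close to a safe triple with the same $k$ and $l$. So the upper bound in (5.2) gives

$$\gamma_s(k,l)\lesssim w_s(k,l)\qquad(s\le K).\tag{5.4}$$

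The same holds for the pairs $(k,k)$ and $(l,l)$.

Put $U_c(I)=\sum_{A\supseteq I}u_c^p(A)$ and $V_c(I)=\sum_{B\supseteq I}u_c^q(B)$. A core has at most $L^s$ subsets of size $s$, so parts (i) and (ii) of Theorem 4.1 give

$$U_c(I)\le p^{|I|},\qquad\sum_c\pi_c\sum_{|I|=s}U_c(I)\le L^s .\tag{5.5}$$

At the safe triple $(k,k,k/R)$ we have $F=1/(Rp)\ge1$. Hence, uniformly in $s$,

$$\sum_c\pi_c\sum_{|I|=s}U_c(I)^2=\sum_i\binom is\gamma_i(k,k)\le(LRp)^s\,\Gamma(k,k,k/R)\lesssim(LRp)^s\sigma(k,k,k).\tag{5.6}$$

The analogues of (5.5) and (5.6) hold for $V_c$, with $q$ and $l$. Finally,

$$\gamma_s(k,l)\le\sum_c\pi_c\sum_{|I|=s}U_c(I)V_c(I).\tag{5.7}$$

*Step 3: the terms with $s<K$.* For each pair $(c,I)$ that contributes to (5.7), grow a set $T$ as follows. Start with $T=I$. While $|T|<K$ and some $x\notin T$ has $U_c(T\cup\{x\})>U_c(T)/(2L)$, add such an $x$ to $T$. At the end,

$$U_c(I)\le(2L)^KU_c(T).\tag{5.8}$$

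Suppose the process stops with $|T|<K$. Among pairs of cores $A,A'\supseteq T$, those with $A\cap A'\ne T$ have total weight at most

$$\sum_{A\supseteq T}u_c^p(A)\sum_{x\in A\setminus T}U_c(T\cup\{x\})\le U_c(T)^2/2 .$$

Consequently,

$$U_c(T)^2\le2\sum_{A\cap A'=T}u_c^p(A)\,u_c^p(A').\tag{5.9}$$

Grow $T'$ from $I$ in the same way, using $V_c$. Group the pairs $(c,I)$ by $(a,b)=(|T|,|T'|)$, and let $G$ be the contribution of one group to (5.7).

By (5.8), $U_c(I)\lesssim p^a$ throughout the group. Summing $V_c(I)$ with (5.5) gives $G\lesssim p^a$. Symmetrically, $G\lesssim q^b$.

Next we claim that

$$\sum_{(c,I)\text{ in the group}}\pi_cU_c(I)^2\lesssim w_a(k,k).$$

By (5.8) we may replace $U_c(I)$ by $U_c(T)$, and each $T$ arises from at most $2^K$ sets $I$. If $a<K$, then (5.9) bounds the sum by $\lesssim\gamma_a(k,k)$, and (5.4) applies. If $a=K$, then (5.6) bounds it by $\lesssim p^K\sigma(k,k,k)$, and Lemma 3.1(c) applies. This proves the claim.

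The same argument applies to $V_c$. So the Cauchy–Schwarz inequality gives $G\lesssim\sqrt{w_a(k,k)w_b(l,l)}$. There are at most $(K+1)^2$ groups. Taking the one with the largest contribution and using (5.4), we obtain

$$\gamma_s(k,l)\lesssim\max_{a,b}\theta_{s,a,b}(k,l).$$

Thus the terms with $s<K$ contribute $\lesssim\hat\sigma(\tau)$ to $\Gamma(\tau)$.

*Step 4: the terms with $s\ge K$.* Let $E=\sum_{s\ge K}\gamma_s(k,l)F^s$. By (5.5)–(5.7) and the Cauchy–Schwarz inequality, uniformly in $s$,

$$\gamma_s(k,l)\lesssim\min\Big\{(Lp)^s,\ (Lq)^s,\ (LR\sqrt{pq})^s\sqrt{\sigma(k,k,k)\,\sigma(l,l,l)}\Big\}.$$

Since $z\le\min(p,q)/R^2$, each of $FLp$, $FLq$, and $FLR\sqrt{pq}$ is at most $1/2$. Summing the three geometric series and using Lemma 3.1(c) gives

$$E\lesssim F^K\min\Big\{p^K,\ q^K,\ \sqrt{w_K(k,k)\,w_K(l,l)}\Big\}.$$

Now put $j_0=\min(k,l)$ and $j_1=j_0/R\ge j$. By (5.2), (R1), and Lemma 3.1(c),

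$$E\le(j/j_1)^K\,\Gamma(k,l,j_1)\lesssim(j/j_0)^K\sigma(k,l,j_0)\lesssim F^Kw_K(k,l).$$

Hence $E\lesssim F^K\theta_{K,K,K}(k,l)\le\hat\sigma(\tau)$. This proves (5.3), and with it Theorem 1.1. □

### 5.3. Tightness of Theorem 1.1.

The factor $\log m$ in the upper bound cannot be improved by more than $O(\log\log m)$. Consider the 2-regular profile $\sigma(k,l,j)=\max(k/l,\,1/k)$ for $k\le l$. Here $\theta_{0,0,0}=\sigma$, so $\Delta=1$.

Take a singleton $Y$ and sets $X_1,\dots,X_N$ with $|X_i|=N^{2i}\le m$. Then $S(Y,X_i)=1$, while $S(X_i,X_{i'})\le N^{-2}$ for $i\ne i'$. Bonferroni's inequality for the events $h(X_i)=h(Y)$ gives $1\ge N/\delta-1/2$. So the distortion is $\Omega(\log m/\log\log m)$.

## 6. Bounded distortion.

This section proves Theorem 1.2. Concatenating $i$ independent MinHash values gives an LSH for $J^i$, so the condition is sufficient.

For necessity, suppose that for every $n$ some hash has distortion at most $\delta$. Give the empty set a cell of its own. For a pair with precision $x$ and recall $y$, we have $\min(x,y)/2\le J\le\min(x,y)$. So it suffices to show that $M(x,y)\asymp\min(x,y)^i$ for some integer $i\ge0$.

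*The diagonal.* Let $p=n^{-1/2}$ and $0\le t<1$. By (3.1), the collision probability under $\nu_{p,p,tp}$ is

$$\sum_dg_{d,n}\Big(\frac{t-p}{1-p}\Big)^d,\qquad g_{d,n}=\sum_c\pi_c\|1_c^{=d}\|_2^2\ge0,\qquad\sum_dg_{d,n}\le1 .$$

Along a subsequence, each $g_{d,n}$ converges to some $g_d$. The collision probability then converges to $G(t)=\sum_dg_dt^d$.

Precision and recall both tend to $t$ in probability, and both equal zero when $t=0$. Monotonicity of $M$ and continuity of $G$ give

$$G(t)\le M(t,t)\le\delta G(t)\qquad(0\le t<1).$$

In particular, $G$ is not identically zero. Let $i$ be the least index with $g_i>0$. Then

$$g_it^i\le M(t,t)\le\delta t^i\qquad(0\le t\le1).\tag{6.1}$$

By monotonicity, $M(x,y)\ge g_i\min(x,y)^i$. If $i=0$ we are done, so assume $i\ge1$.

*Nested pairs.* Fix $0<\lambda<1/2$. Draw the hash $h$, and draw $Y$ from $\mu_{n^{-1/2}}$. On the subsets of $Y$, with the measure $\mu_\lambda$, let $f$ be the indicator of $\{X\subseteq Y:h(X)=h(Y)\}$. Put

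$$u=\mathbb E_{\mu_\lambda}f,\qquad\Phi(\zeta)=\sum_d\|f^{=d}\|_2^2\,\zeta^d,\qquad\zeta_t=\frac{t-\lambda}{1-\lambda}.$$

Then $\Phi(0)=u^2$, and $|\Phi|\le u$ on the unit disc.

By (3.1), $\Phi(\zeta_t)$ is the probability that both members of a pair of subsets of $Y$, drawn from $\nu_{\lambda,\lambda,t\lambda}$, collide with $Y$. So $\Phi(\zeta_t)\ge0$. Its expectation over $h$ and $Y$ is at most the probability that the two subsets collide with each other. Their precision and recall tend to $t$, so (6.1) gives

$$\limsup_{n\to\infty}\mathbb E\,\Phi(\zeta_t)\le\delta t^i\qquad(0<t<1).$$

By Montel's theorem, the analytic functions on the open unit disc that are bounded by 1 form a compact metrizable space under locally uniform convergence. So $(u,\Phi)$ converges in law along a subsequence. The limit, which we also call $(u,\Phi)$, satisfies

$$\Phi(0)=u^2,\qquad|\Phi|\le u,\qquad\Phi(\zeta_t)\ge0,\qquad\mathbb E\,\Phi(\zeta_t)\le\delta t^i .$$

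By Fatou's lemma, $\liminf_{r\to\infty}r^i\,\Phi(\zeta_{1/r})$ is almost surely finite. Hence $\Phi$ almost surely vanishes to order at least $i$ at $\zeta_0=-\lambda/(1-\lambda)$. Divide $\Phi$ by the $i$th power of the Blaschke factor at $\zeta_0$ and apply the maximum principle. This gives

$$u^2=\Phi(0)\le u\,|\zeta_0|^i,\qquad\text{so}\qquad u\le(2\lambda)^i .$$

On the other hand, $\mathbb Eu$ is the limiting probability that $Y$ collides with a $\mu_\lambda$-random subset of itself. This is at least $M(1,\lambda')/\delta$ for every $\lambda'<\lambda$. It follows that $M(1,\lambda)\le\delta(2\lambda)^i$ for $\lambda<1/2$, and this bound is trivial for $\lambda\ge1/2$. Therefore

$$M(x,y)\le M(1,\min(x,y))\le2^i\delta\min(x,y)^i .\qquad\square$$

## 7. Evaluating the formula.

Throughout this section $k\le l$. The definitions give

$$\theta_{s,a,b}F^s\le(j/l)^s(k/n)^{a-s},\qquad w_s(k,l)F^s\le j^s\sigma(k,l,1).\tag{7.1}$$

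If $\sigma$ vanishes at $j=0$, then all terms with $s=0$ vanish.

### 7.1. The entries of Table 1.

Suppose first that $\sigma$ vanishes at $j=0$ and that $\sigma=\Omega(j/l)$. The term with $s=a=b=1$ is then $\Omega(j/l)$, so (7.1) gives $\hat\sigma\asymp j/l$. This yields the entries for $J^\alpha$ with $\alpha<1$, and for cosine, Simpson, and Kulczynski. It also yields the entry for Baroni-Urbani–Buser, whose profile is $\asymp\min(1,\sqrt{jn}/l)$ when $m\le n/3$.

Next suppose that $\sigma\asymp j^\alpha/(k^{\omega}l^{\alpha-\omega})$, with $\alpha>1$ and $0\le\omega\le\alpha/2$, and take $K\ge\alpha$.

- For $1\le s\le\alpha$, we have $w_sF^s\asymp\sigma j^{s-\alpha}$. With $a=b=s$, the Cauchy–Schwarz entry times $F^s$ is $\asymp j^s(kl)^{-\alpha/2}$, which is no smaller.
- For $s>\alpha$, the term with $a=b=s$ is $\asymp(j/l)^s$, and $(j/l)^s=O(\sigma j^{s-\alpha})$.

Together with (7.1), these give

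$$\frac\sigma{\hat\sigma}\asymp\min_{1\le s\le K}\max\big\{j^{\alpha-s},\ \sigma\cdot(l/j)^s\big\}.$$

For $J^\alpha$ with $\beta>0$, this is $\asymp\min\{j^\beta,(l/j)^{1-\beta}\}$. Its maximum is $m^{\beta(1-\beta)}$, attained at $l=m$ and $j=m^{1-\beta}$. For integer $\alpha$ it is $\asymp 1$.

For the squared and cubed cosine, the maximum has $j=k$ and $l=m$. The ratios there are, respectively,

$$\min\{k,\ m/k\}\qquad\text{and}\qquad\min\big\{k^2,\ \max\{k,\sqrt{m/k}\},\ (m/k)^{3/2}\big\}.$$

Their maxima are $m^{1/2}$ and $m^{3/5}$.

### 7.2. Closed forms.

Call a function a *closed form* if, up to constant factors, it equals a fixed expression built from its variables and positive constants by addition, multiplication, division, minima, maxima, and rational powers. For example, $J\asymp j/\max(k,l)$ is a closed form.

COROLLARY 7.1. *Let $m=n$. Suppose that $\sigma$ is a closed form in $k,l,j,n$ for $j\ge1$, and is zero or a closed form in $k,l,n$ for $j=0$. Then the distortion is $n^\eta$ up to polylogarithmic factors, where $\eta$ is a rational number computable from the expressions.*

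*If the similarity is $S_M$ as in Theorem 1.2, with $M$ a closed form on $(0,1]^2$, then either $S_M\asymp J^i$ for an integer $i\ge0$, or $\eta>0$.*

*Proof.* Such a profile is $K$-regular for a fixed $K$. Up to $O(1/\log n)$, the quantity $\log_n\sigma$ is a rational piecewise linear function of $\log_nk$, $\log_nl$, and $\log_nj$, with the case $j=0$ treated separately. Rounding the variables to integers costs only constant factors. The definition of $\Delta$ uses only products, quotients, square roots, minima, and maxima. So $\eta$ is definable in the linear arithmetic of the reals with rational coefficients, and quantifier elimination computes it as a rational number.

For the second claim, write $M(t,t)\asymp t^\alpha$ and $M(1,t)\asymp t^{\alpha'}$ on $(0,1]$. Monotonicity gives $0\le\alpha'\le\alpha$. There are four cases.

- Suppose $\alpha=0$. If $M(0,0)>0$, then $S_M\asymp J^0$. Otherwise (7.1) at the triple $(1,n,1)$ gives $\eta\ge1$.
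- Suppose $\alpha$ is not an integer. At $(n,n,\lceil\sqrt n\rceil)$, use the first bound in (7.1) for $s>\alpha$ and the second for $s<\alpha$. Every term is polynomially smaller than $\sigma$, so $\eta>0$.
- Suppose $\alpha=\alpha'=i\ge1$ is an integer. Monotonicity gives $S_M\asymp J^i$.
- Suppose $\alpha=i\ge1$ is an integer and $\alpha'<i$. Put $\epsilon=1/(2i+2)$, $j=k=\lceil\sqrt n\rceil$, and $l=\lceil n^{1/2+\epsilon}\rceil$. Terms with $s\ge i$ are at most $(k/l)^i$. Terms with $a>s$ or $b>s$ are at most $l/n$. Terms with $a=b=s<i$ are $O(k^s(kl)^{-i/2})=O(1/k)$, by the Cauchy–Schwarz entry. Hence $\hat\sigma=O(n^{-\epsilon i})$, while $\sigma\asymp n^{-\epsilon\alpha'}$. So $\eta>0$. □

## 8. Conclusions.

For regular set similarities, the distortion is determined up to polylogarithmic factors by constraints that involve two set sizes at a time. Hashes built from constant-length tuples attain it within those factors. Among the monotone functions of precision and recall in Theorem 1.2, bounded distortion occurs only within a constant factor of an integer power of Jaccard.

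Regularity leaves out two kinds of similarities. The first kind is sensitive to very small symmetric differences, such as $1/(1+|X\triangle Y|)$. The second kind counts common absences and is considered on all subsets of $[n]$, where it may vanish on complementary pairs; the Hamming similarity is an example. Extending the formula to these cases remains open, as does finding the best power of $\log m$ in the lower bound.
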